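# How Adaptive Must an Assistant Be? Tight Approximation Ratios for Online Assistance Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online assistance game, a human who observes a changing state sends messages to an assistant who does not. Ananthakrishnan et al. (2026) show that the human can secure a $1-1/e$ fraction of the optimal joint reward with any assistant that has optimal tracking regret. We determine how far this requirement can be weakened. Suppose the assistant has $K$ actions and, for each message, competes with action sequences of $p$ segments. For ordinary no-regret assistants ($p=1$), the best ratio is $(1+o(1))\ln\ln K/\ln K$, and no human does better even with Exp3. For $p=o(\ln K)$ it is $(1+o(1))\frac{p}{\ln K}\ln\frac{\ln K}{p}$. As $p/\ln K$ grows, it approaches $1-(1-1/K)^K$ and never exceeds it. Our algorithms run in polynomial time, while our impossibility results allow unlimited computation. In particular, $1-1/e$ is an information-theoretic barrier as well as a computational one. Using private information retrieval, we show that it persists when $p$ is any polylogarithmic function of the size of the game.

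## 1 Introduction

Suppose a person works repeatedly with an assistant that someone else designed. The person knows what they want in each round, and the assistant learns from rewards how to respond to each message. As the person's needs change, they may want to give an old message a new meaning. Whether this succeeds depends on how readily the assistant abandons what it has learned.

Ananthakrishnan, Bedaywi, Jordan, Russell and Haghtalab (2026) model this interaction as an online version of the assistance games of Hadfield-Menell et al. (2016). Their human algorithm earns a $1-1/e$ fraction of the reward of the best joint policy, up to sublinear regret. They also show that no efficient algorithm has a better ratio unless $\mathsf{RP}=\mathsf{NP}$.

Their result treats the assistant as a black box. Their abstract allows it to be any no-regret algorithm. The formal statement (their Theorem 4.1) asks for low *tracking* regret, and with $M$ messages, $K$ assistant actions and $T$ rounds, the proof uses $\tilde O(\sqrt{MKT})$ segments. This leaves open whether tracking is needed, and if so, how much.

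In this paper, we determine **the best approximation ratio a human can guarantee, as a function of the number $p$ of segments the assistant can track for each message.**

| Segments tracked | Best worst-case ratio |
|---|---|
| $p=1$ (external regret) | $(1+o(1))\,\frac{\ln\ln K}{\ln K}$ |
| $p=o(\ln K)$ | $(1+o(1))\,\frac{p}{\ln K}\ln\frac{\ln K}{p}$ |
| $p=\omega(\ln K)$ | $1-(1-1/K)^K-o(1)$ |

External regret alone therefore supports no constant ratio. As $K$ grows, a constant ratio is possible exactly when $p=\Omega(\ln K)$ (Theorem 4.1). On the other hand, $O_\varepsilon(\ln K)$ segments give $1-1/e-\varepsilon$, whatever the horizon and the numbers of messages and states. Further segments then stop helping, even for a computationally unbounded human (Theorems 4.2 and 4.3).

## 2 Related Work

The closest work is Ananthakrishnan et al. (2026), whose model and pairing of a stable human with an adaptive assistant we adopt. Tracking regret is due to Herbster and Warmuth (1998). Our hard assistants are Exp3 and Exp4 (Auer et al., 2002). We use the known fact that exponential weights cannot beat its own benchmark (Gofer and Mansour, 2016).

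For $p=1$, the human's problem turns out to be online welfare maximization with XOS valuations of $K$ clauses. Deng, Panigrahi and Zhang (2021) rule out a constant ratio for online XOS allocation, with a bound in terms of the number of items. We obtain the sharp dependence on the number of clauses. Our tree game adapts the gradually revealed winner of Awerbuch et al. (1996) to a setting where actions are chosen in hindsight.

Dütting et al. (2025) prove tight unconditional ratios for submodular maximization with constantly many changes per step, including $3/4$ for coverage. Yoshida and Zhang (2026) use locally testable codes to prove sensitivity lower bounds for near-perfect coverage. Abdi et al. (2026) prove an unconditional $1-1/e$ bound for the submodular secretary problem. These models restrict the algorithm differently from ours. Our barrier combines the modular-sum strategy for hat guessing (see Butler et al., 2008), a coverage gap in the style of Feige (1998), and the retrieval scheme of Dvir and Gopi (2016).

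Our algorithms use lazy sampling, as in the shrinking dartboard (Geulen et al., 2010) and consistent weighted sampling (Manasse et al., 2010). The offline ratio $1-(1-1/K)^K$, and the rounding curve behind it, come from Feldman, Naor and Schwartz (2011), and for $K=2$ from Goemans and Williamson (1994).

## 3 Model and Preliminaries

A game $\mathcal G$ has $N$ states, $M$ human actions (*messages*), $K$ assistant actions (*actions*), and a reward $r(m,a;\theta)\in[0,1]$. Nature fixes states $\theta_1,\dots,\theta_T$ in advance, and we write $r_t(m,a)=r(m,a;\theta_t)$.

In round $t$ the human, who knows the game and the past, sees $\theta_t$ and sends $m_t$. The assistant sees $m_t$, plays $a_t$, and observes the reward. Let
$$\mathrm{Rew}=\sum_t r_t(m_t,a_t),\qquad \mathrm{OPT}=\max_\pi\sum_t\max_m r_t(m,\pi(m)),$$
where the policy $\pi$ maps messages to actions. The *$\alpha$-assistance regret* is $\alpha\,\mathrm{OPT}-\mathbb E\,\mathrm{Rew}$.

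### 3.1 Adaptive Assistants

Let $\mathcal E_p$ be the set of action sequences of length $T$ with at most $p$ constant segments, so $|\mathcal E_p|\le(KT)^p$. Define
$$U_p=\sum_m\ \max_{\zeta\in\mathcal E_p}\ \sum_{t:\,m_t=m}r_t(m,\zeta_t).$$

**Definition 3.1.** An assistant is *$p$-adaptive* if $\mathbb E\,\mathrm{Rew}\ge U_p-o(T)$, uniformly over fixed sequences of states and messages. The game and $p$ are fixed as $T\to\infty$.

For $p=1$, this says that the assistant has no external regret against policies. For larger $p$, it is the guarantee obtained by running one tracking algorithm per message, as in Proposition 6.2 of Ananthakrishnan et al. (2026).

**Definition 3.2.** The ratio $\rho_p(\mathcal G)$ is the supremum of $\alpha\in[0,1]$ for which some human algorithm has worst-case $\alpha$-assistance regret at most $o(T)$ with every $p$-adaptive assistant. Let $\rho_p(K)$ be its infimum over games with at most $K$ actions.

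The ratio is nondecreasing in $p$. Adding zero-reward actions changes neither $U_p$ nor OPT, so our algorithms may assume exactly $K$ actions. We write $\alpha_K=1-(1-1/K)^K$, which decreases to $1-1/e$.

### 3.2 Prices

Both of our algorithms use the following operation in each round. We are given masses $\nu(m,a)\ge0$ and a capacity $c>0$. Accept pairs $(m,a)$ in decreasing order of $r_t(m,a)$, the last one fractionally, until the accepted mass reaches $c$. Let $s_t(m,a)\in[0,1]$ be the accepted fraction, and let the *price* $\lambda_t$ be the reward of the last accepted pair. If the total mass is below $c$, accept everything and put $\lambda_t=0$. Then
$$s_t=1\text{ where }r_t>\lambda_t,\qquad s_t=0\text{ where }r_t<\lambda_t,\qquad \sum_{m,a}\nu s_t\le c. \tag{1}$$
The last inequality is an equality whenever the total mass is at least $c$.

If gains $g_t\ge0$ satisfy $r_t\le\lambda_t+g_t$ for every pair and round, then summing along the optimal policy gives
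$$\mathrm{OPT}\le\sum_t\lambda_t+\sum_m\max_a\sum_t g_t(m,a). \tag{2}$$

## 4 Main Results and Techniques

Our first theorem gives the ratio for few segments, including its leading constant.

**Theorem 4.1.** There is an absolute constant $x_0>0$ such that, whenever $x=p/\ln K\le x_0$,
$$x\Big(\ln\frac1x-6\ln\ln\frac1x-17\Big)\ \le\ \rho_p(K)\ \le\ x\Big(\ln\frac1x+2\Big).$$
In particular, $\rho_1(K)=(1+o(1))\ln\ln K/\ln K$.

Our second theorem identifies the exact value at which the ratio stops growing.

**Theorem 4.2.** For all $K\ge2$ and $p\ge1$, we have $\rho_p(K)\le\alpha_K$. If $0<\varepsilon\le1/10$ and $p\ge9\varepsilon^{-1}\ln(1/\varepsilon)\ln K$, then $\rho_p(K)\ge\alpha_K-5\varepsilon$.

The hard games for Theorem 4.2 have size at least exponential in $p$. Our third theorem shows that the barrier also holds in much smaller games. Let $\bar\rho_p(S)$ be the infimum of $\rho_p(\mathcal G)$ over games with $N,M,K\le S$.

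**Theorem 4.3.** There is an absolute constant $c>0$ such that $\bar\rho_p(S)\to1-1/e$ as $S\to\infty$, whenever
$$\frac{p}{\ln S}\to\infty\qquad\text{and}\qquad p\le\exp\Big(c\,\frac{(\ln\ln S)^2}{\ln\ln\ln S}\Big).$$
This includes $p=(\ln S)^C$ for every constant $C>1$.

### 4.1 Central Challenges and Techniques

**Challenge 1: Ruling out manipulation.** A human who knows the assistant's code might steer it to more reward than its guarantee promises. We show that this is impossible for a standard assistant.

The assistant $\mathrm{Exp}_p$ runs Exp4 over $\mathcal E_p$ for each message. For $p=1$ this is Exp3. Set $\gamma=\min\{\frac12,\sqrt{pK\ln(KT)/T}\}$ and $\eta=\gamma/K$. In round $t$, it draws $a_t$ from $P_t=(1-\gamma)\xi_t+\gamma/K$, where
$$\xi_t(a)\propto\sum_{\zeta\in\mathcal E_p:\,\zeta_t=a}\exp\Big(\eta\sum_{u<t}\hat r_u(m_t,\zeta_u)\Big),\qquad \hat r_u(m,a)=\frac{r_u(m,a)\,\mathbf 1[m_u=m,\ a_u=a]}{P_u(a)}.$$

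**Lemma 4.4.** Fix a game and $p$. With the assistant $\mathrm{Exp}_p$, we have $|\mathbb E\,\mathrm{Rew}-\mathbb E\,U_p|=O(T^{3/4})$, uniformly over human algorithms and state sequences.

The proof is in Appendix A.1. Since $\mathrm{Exp}_p$ is therefore $p$-adaptive, both directions reduce to statements about $U_p$.

- **(Algorithms.)** If a human who ignores the assistant's actions always achieves $\mathbb E\,U_p\ge\alpha\,\mathrm{OPT}-O(1)$, then $\rho_p(\mathcal G)\ge\alpha$.
- **(Impossibility.)** Suppose that for infinitely many $T$, some random state sequence has $\mathrm{OPT}=T$ and forces $\mathbb E\,U_p\le\beta T$ for all algorithms. Then $\rho_p(\mathcal G)\le\beta$. The bound holds even for a human designed for $\mathrm{Exp}_p$.

**Challenge 2: Meeting a separate budget for each message.** Messages compete for the same rounds, and their eventual values are unknown and may differ widely. A bound on the total number of policy switches does not give the logarithmic budgets we need. We use prices to separate the messages, so that each can learn at its own scale.

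**Challenge 3: Hardness without computational assumptions.** An action sequence with few segments carries little information. A typical phase of the game therefore barely changes the human's belief about any single message's action. We construct games in which every phase nevertheless reveals new *relations* among these actions. Beating $1-1/e$ requires exploiting those relations.

## 5 Assistants That Track Few Segments

### 5.1 The Tree Game

**Proposition 5.1.** For all $k\ge2$ and $L\ge1$, there is a game with $k$ messages, $k^L$ actions and at most $2k^L$ states such that $\rho_p(\mathcal G)\le1/k+p/L$ for all $p$.

*Proof.* Messages are elements of $\mathbb Z_k$, and actions are strings $w\in\mathbb Z_k^L$. A state is a pair $(\sigma,c)$ with $c\in\mathbb Z_k$ and $\sigma\in\mathbb Z_k^{j-1}$ for some $j\in[L]$. The reward is
$$r(m,w;(\sigma,c))=\mathbf 1[\,w_{<j}=\sigma\text{ and }m+w_j=c\,].$$

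Nature draws $w^*$ uniformly and plays $L$ phases. Phase $j$ has one block of $R$ rounds with state $(w^*_{<j},c)$ for each $c$, so $T=LkR$. Answering every message with $w^*$ and sending $c-w^*_j$ shows that $\mathrm{OPT}=T$.

Call a round of block $(j,c)$ a *hit* if $m_t=c-w^*_j$. The messages in phase $j$ are independent of $w^*_j$, so the expected number of hits is $T/k$.

Suppose $m$ is sent in a round of block $(j,c)$ that is not a hit, and $w$ is rewarded there. Then $j$ is the first position where $w$ differs from $w^*$, and $c=m+w_j$. So $(m,w)$ determines the block. The sequences defining $U_p$ use at most $kp$ such pairs. Hence rounds other than hits contribute at most $kpR=pT/L$. ∎

The loss does not depend on messages affecting rewards. In a *communication game*, $r(m,a;\theta)$ is independent of $m$.

**Proposition 5.2.** There are communication games with at most $K$ actions and $\rho_1(\mathcal G)\le(6+o(1))\ln\ln K/\ln K$.

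The proof is in Appendix A.2.

### 5.2 The Scouting Algorithm

**Proposition 5.3.** If $x=p/\ln K$ is at most a sufficiently small absolute constant, then a polynomial-time human algorithm that ignores the assistant's actions achieves
$$\mathbb E\,U_p\ge x\Big(\ln\frac1x-6\ln\ln\frac1x-17\Big)\mathrm{OPT}-2M\ln K.$$

*Proof idea.* Suppose a message's best action has total gain $V$. Sample lazily from exponential weights at a rate slightly above $\ln K/V$. Read backward in time, the gains collected by successive samples are essentially independent exponential variables with mean about $V/\ln K$. The best $p$ of them each collect about $(V/\ln K)\ln(1/x)$.

This depends only logarithmically on the number of samples, so we can discard most samples at negligible cost. Discarding removes almost all competition between messages. It also lets us try all relevant values of $V$ in parallel. The full proof is in Appendix A.3.

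## 6 Assistants That Track Many Segments

### 6.1 Guessing Games

**Definition 6.1.** Let $Z$ be an abelian group of order $k$. A *$(k,n)$-scheme* on sets of $M$ messages and $K$ actions specifies, for each phase $j\in[n]$:

- a partition of the messages into *teams* $Q=(Q(i))_{i\in Z}$ of size $k$;
- for each message $m$, a *readout* map $\psi_{j,m}$ from actions to $Z$.

We require that for all functions $y_1,\dots,y_n:Z\to Z$, there is a policy $\pi$ with the following property. For every phase $j$ and each of its teams $Q$, some $z\in Z$ satisfies
$$\psi_{j,Q(i)}\big(\pi(Q(i))\big)=z+y_j(i)\qquad\text{for all }i\in Z. \tag{3}$$

**Proposition 6.2.** A $(k,n)$-scheme yields a game on the same messages and actions, with $nMk^{k-1}$ states, such that
$$\rho_p(\mathcal G)\le\alpha_k+\frac{kp}{n}+k\sqrt{\frac{p\ln(nK)}{2n}}.$$

*Proof idea.* In each phase, every position in a team receives a random target in $Z$. A message is rewarded if its readout equals its target. By (3), one policy gives every team a correct member in every phase. An entropy argument shows that, with few segments, the human can do little better than if the $k$ members guessed independently. The full proof is in Appendix A.4.

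**Lemma 6.3.**

(a) For all $k\ge2$ and $n\ge1$, there is a $(k,n)$-scheme with $k$ actions.

(b) There is an absolute constant $c_0>0$ such that, for every power $k\ge3$ of 3 and all large $h$, there is a $(k,n)$-scheme with
$$M=k\,2^{hk},\qquad K=k^{k(h+1)},\qquad \exp\Big(c_0\frac{\ln^2h}{\ln\ln h}\Big)\le n\le6^h.$$

The proof is in Appendix A.5.

### 6.2 The Stable Algorithm

**Proposition 6.4.** Let $K\ge2$, $0<\varepsilon\le1/10$, and $p\ge9\varepsilon^{-1}\ln(1/\varepsilon)\ln K$. A polynomial-time human algorithm that ignores the assistant's actions achieves
$$\mathbb E\,U_p\ge(\alpha_K-5\varepsilon)\,\mathrm{OPT}-3M\varepsilon^{-2}\ln K.$$

*Proof idea.* Each message weights its actions by a high power of their cumulative gains. A lazy sample then changes $O(\varepsilon^{-1}\ln K)$ times in expectation per doubling of the message's value. Only the last $O(\ln(1/\varepsilon))$ doublings matter. The full proof is in Appendix A.6.

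### 6.3 Putting It All Together

*Proof of Theorem 4.1.* Proposition 5.3 gives the lower bound. For the upper bound, apply Proposition 5.1 with $k=\lceil1/x\rceil$ and $L=\lfloor\ln K/\ln k\rfloor$. Since $\ln K\ge1/x$,
$$\frac1k+\frac pL\le x+\frac{x\ln k}{1-x\ln k}=x\Big(\ln\frac1x+1+o(1)\Big)\qquad\text{as }x\to0.\qquad∎$$

*Proof of Theorem 4.2.* Proposition 6.4 gives the lower bound. For the upper bound, apply Proposition 6.2 to Lemma 6.3(a) with $k=K$, and let $n\to\infty$. ∎

*Proof of Theorem 4.3.* Theorem 4.2 with $K=S$ gives $\liminf\bar\rho_p(S)\ge1-1/e$.

For the other direction, fix a power $k$ of 3 and use Lemma 6.3(b) with $h=\lfloor c_k\ln S\rfloor$. If $c_k>0$ is small enough and $S$ is large, the resulting game has $N,M,K\le S$. Since $\ln h\sim\ln\ln S$, taking $c=c_0/3$ ensures $p\le\sqrt n$ for large $S$. Also $\ln(nK)\le2\ln S=o(\sqrt n)$. Proposition 6.2 now gives $\limsup\bar\rho_p(S)\le\alpha_k$. Finally, let $k\to\infty$. ∎

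## 7 Discussion

An assistant needs to track order $\ln K$ changes in the meaning of each message. Below this level, its regret guarantee ensures only a vanishing share of the optimum. Over a long range above it, the worst-case ratio is $1-1/e$ regardless of computing power. The same barrier applies to centralized algorithms that use at most $p$ segments per message, since their reward is at most $U_p$.

**Limitations and extensions.** For $p=\Theta(\ln K)$, we determine the ratio only up to a constant factor. The leading constant for communication games also remains open.

We do not know whether Theorem 4.3 extends to $p=S^{\Omega(1)}$. Its proof uses the retrieval scheme only through the additive identity (6), so a more efficient scheme of that form would widen the range. A recent preprint (arXiv:2612.15483) gives two-server retrieval with much lower communication. We have not checked whether it has the required form.

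## Appendix A: Missing Proofs

### A.1 Proof of Lemma 4.4

Write $\hat r_t$ for the vector $\hat r_t(m_t,\cdot)$. Put
$$Y=\sum_t\langle\xi_t,\hat r_t\rangle,\qquad \hat U=\sum_m\max_{\zeta\in\mathcal E_p}\sum_t\hat r_t(m,\zeta_t).$$
Telescoping separately for each message gives
$$\Phi:=\frac1\eta\sum_m\ln\Big(\frac1{|\mathcal E_p|}\sum_{\zeta}e^{\eta\sum_t\hat r_t(m,\zeta_t)}\Big)=\frac1\eta\sum_t\ln\langle\xi_t,e^{\eta\hat r_t}\rangle.$$
The first expression shows that $\hat U-Mp\ln(KT)/\eta\le\Phi\le\hat U$.

Since $0\le\eta\hat r_t\le1$, Jensen's inequality and $e^y\le1+y+y^2$ applied to the second expression give
$$Y\le\Phi\le Y+\eta\sum_t\langle\xi_t,\hat r_t^2\rangle.$$
Each inner product in the last sum has expectation at most $2K$, because $P_t\ge\xi_t/2$. So $|\mathbb E\Phi-\mathbb EY|\le2\gamma T$. The estimates are conditionally unbiased, so also $|\mathbb EY-\mathbb E\,\mathrm{Rew}|\le\gamma T$.

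Finally, $\Delta_t(m,a)=\sum_{u\le t}\big(\hat r_u(m,a)-r_u(m,a)\mathbf 1[m_u=m]\big)$ is a martingale with $\mathbb E\Delta_T^2\le TK/\gamma$. Doob's $L^2$ inequality, summed over $a$, gives $\mathbb E\max_{a,t}|\Delta_t(m,a)|\le2K\sqrt{T/\gamma}$. The estimation error on one segment is a difference of two values of $\Delta$. Hence $\mathbb E|\hat U-U_p|\le4pMK\sqrt{T/\gamma}$. Altogether,
$$|\mathbb E\,\mathrm{Rew}-\mathbb E\,U_p|\le3\gamma T+\frac{pMK\ln(KT)}\gamma+4pMK\sqrt{T/\gamma}=O(T^{3/4}).\qquad∎$$

### A.2 Proof of Proposition 5.2

Keep the messages, states and random sequence of Proposition 5.1. An action is now a pair $(i,w)\in\mathbb Z_k\times\mathbb Z_k^L$, with reward $\mathbf 1[w_{<j}=\sigma,\ i+w_j=c]$. The policy $m\mapsto(m,w^*)$ gives $\mathrm{OPT}=T$.

Fix both agents' random seeds. Let $f_{j,m}(c)$ be the fraction of block $(j,c)$ in which $m$ is sent. It depends only on $w^*_{<j}$. Put
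$$X_m=\sum_{j,c}f_{j,m}(c),\qquad Y_{m,i}=\sum_jf_{j,m}(i+w^*_j).$$
As before, $(i,w)$ is rewarded in at most one block with $c\ne i+w^*_j$. Therefore $U_1\le R\sum_m(1+\max_iY_{m,i})$.

For $f\in[0,1]$, convexity gives $k^{f/2}\le1+\sqrt k\,f$. Hence
$$\mathbb E\big[k^{f_{j,m}(i+w^*_j)/2}\mid w^*_{<j}\big]\le\exp\Big(k^{-1/2}\sum_cf_{j,m}(c)\Big).$$
Iterating over $j$ gives $\mathbb E\exp(\frac12Y_{m,i}\ln k-X_m/\sqrt k)\le1$. Summing over $i$ and applying Jensen's inequality,
$$\mathbb E\max_iY_{m,i}\le2+\frac{2\,\mathbb EX_m}{\sqrt k\ln k}.$$
Since $\sum_mX_m=kL$, we obtain $\mathbb E\,U_1/T\le3/L+2/(\sqrt k\ln k)$. Take $k=\lceil\ln^2K\rceil$ and $L=\lfloor\ln K/\ln k\rfloor-1$. ∎

### A.3 Proof of Proposition 5.3

**The sampler.** Let $w_t(a)>0$ be deterministic and nondecreasing for $t_0\le t\le t_1$. Put $W_t=\sum_aw_t(a)$ and $\mathcal B_t=\{(a,y):0<y\le w_t(a)\}$. The initial *dart* is a uniform point of $\mathcal B_{t_0}$. At each later time $t$, draw a fresh uniform point of $\mathcal B_t$. It replaces the current dart if it lies outside $\mathcal B_{t-1}$. If a dart $(a,y)$ is last held at time $t$, its *slack* is $\ln(w_t(a)/y)$.

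**Lemma A.1.** The dart at time $t$ is uniform on $\mathcal B_t$. Replacements occur independently, with probabilities $1-W_{t-1}/W_t$. The slacks, listed from the last dart to the first, form an initial segment of an i.i.d. $\mathrm{Exp}(1)$ sequence.

*Proof.* The first claim follows by induction, and the second from independence of the fresh points. For a uniform point of $\mathcal B_t$, the variable $\ln(w_t(a)/y)$ is $\mathrm{Exp}(1)$. This handles the last dart.

Suppose the $i$th dart in the list arrived at time $t>t_0$. This event and the first $i$ slacks depend only on the points drawn at times $t,\dots,t_1$. The next dart in the list is the one held at time $t-1$, which is independent of those points and uniform on $\mathcal B_{t-1}$. So its slack is conditionally $\mathrm{Exp}(1)$. When the list ends, extend it with independent variables. ∎

**The algorithm.** Put $\Lambda=\ln K$, $\varepsilon=1/\ln(1/x)$, and $\tau=\ln(\varepsilon^6/(4x))$. Since $\Lambda\ge1/x$, for small $x$ we have $\varepsilon\le1/20$, $\varepsilon^2\Lambda\ge8$, and $\tau\ge1$. For $i\ge0$, let
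$$V_i=2\Lambda(1+\varepsilon)^i,\qquad \eta_i=(1+3\varepsilon)\Lambda/V_i\le1.$$
The human maintains $G_t=\sum_{u\le t}g_u$ and $H_t(m)=\max_aG_t(m,a)$, with gains defined below.

*Scout* $(m,i)$ is *awake* in round $t$ if $\varepsilon V_i\le H_{t-1}(m)<V_i$. While awake, it runs an independent sampler with weights $w_t(a)=e^{\eta_iG_t(m,a)}$. Each dart is independently marked *live* with probability $\varepsilon^4$. Round $t$ uses the dart from time $t-1$, whose action has law $q_t^{m,i}=w_{t-1}/W_{t-1}$. The round proceeds as follows.

1. Compute $\lambda_t$ and $s_t$ for capacity $\varepsilon$ and masses $\nu(m,a)=\varepsilon^4\sum_{i:\,(m,i)\text{ awake}}q_t^{m,i}(a)$. Set $g_t=r_ts_t$.
2. Each awake scout $(m,i)$ with a live dart on action $a$ bids independently with probability $s_t(m,a)$.
3. Send the message of any bidder, or a fixed message if nobody bids.

All gains, weights and prices are determined by the states. Thus the scouts are independent. By (1), the expected number of bids in a round is at most $\varepsilon$.

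**Bounding OPT.** Jensen's inequality gives $\eta_i\langle q_t^{m,i},g_t(m,\cdot)\rangle\le\ln(W_t/W_{t-1})$. A scout's total weight starts at $K$ or more and ends at $Ke^{\eta_i(V_i+1)}$ or less. So these inner products sum to at most $V_i+1\le2V_i$ over its awake rounds.

Only scouts with $V_i\le H_T(m)/\varepsilon$ ever wake, and their values $V_i$ sum to at most $2H_T(m)/\varepsilon^2$. The pricing rule gives $\varepsilon\lambda_t\le\sum_{m,a}\nu g_t$. Therefore $\sum_t\lambda_t\le4\varepsilon\sum_mH_T(m)$, and (2) yields
$$\mathrm{OPT}\le(1+4\varepsilon)\sum_mH_T(m). \tag{4}$$

**Finding $p$ good darts.** Fix $m$ with $H_T(m)\ge2\Lambda$, and choose $i$ with $V_i\le H_T(m)<(1+\varepsilon)V_i$. Let $t_0$ and $t_1$ be the first times at which $H_t(m)$ reaches $\varepsilon V_i$ and $V_i$. For this scout,
$$\ln\frac{W_{t_1}}{W_{t_0}}\ge\eta_iV_i-\Lambda-\eta_i(\varepsilon V_i+1)\ge(2\varepsilon-3\varepsilon^2)\Lambda-1\ge\varepsilon\Lambda.$$
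Each step increases $\ln W_t$ by at most 1, and $1-e^{-y}\ge y/2$ on $[0,1]$. So the expected number of replacements is at least $\varepsilon\Lambda/2$.

By Chebyshev's inequality, a sum of independent indicators with mean $\mu$ is below $\mu/2$ with probability at most $4/\mu$. Hence there are at least $n_0=\lceil\varepsilon\Lambda/4\rceil$ replacements, except with probability at most $8/(\varepsilon\Lambda)\le\varepsilon$.

Call a dart *good* if it is live and has slack at least $\tau$. Consider the first $n_0$ terms of the sequence in Lemma A.1, with independent marks also on any added terms. The number of good terms is binomial with mean $n_0\varepsilon^4e^{-\tau}\ge p/\varepsilon$. It is therefore below $p$ with probability at most $4\varepsilon$. By a union bound, with probability at least $1-5\varepsilon$ there are $p$ good darts other than the initial one.

**Their contribution.** Suppose such a dart $(a,y)$ arrives at time $u$ and is last held at time $u'$. Then $w_{u'}(a)\ge e^\tau y>e^\tau w_{u-1}(a)$. The dart is used in rounds $u+1,\dots,u'$, and
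$$\sum_{t=u+1}^{u'}g_t(m,a)\ge\frac\tau{\eta_i}-1\ge\frac{\tau-1}{\eta_i}.$$

Condition on this scout's darts and marks. The $p$ intervals are disjoint, so some $\zeta\in\mathcal E_p$ follows the corresponding action on each. In every round of these intervals, the scout is the only bidder with probability at least $(1-\varepsilon)s_t(m,a)$. So $\zeta$ collects at least $(1-\varepsilon)g_t(m,a)$ in expectation. The expected contribution of $m$ to $U_p$ is thus at least
$$(1-5\varepsilon)(1-\varepsilon)\frac{p(\tau-1)}{\eta_i}\ge(1-10\varepsilon)\,x(\tau-1)H_T(m).$$
Sum over $m$, and use (4) and $x(\tau-1)\le1$. This gives
$$\mathbb E\,U_p\ge(1-14\varepsilon)\,x(\tau-1)\,\mathrm{OPT}-2M\Lambda.$$
The claim follows because $\varepsilon\tau\le1$ and $\tau=\ln(1/x)-6\ln\ln(1/x)-\ln4$. ∎

### A.4 Proof of Proposition 6.2

**The game.** A state is a triple $(j,Q,b)$, where $Q$ is a team of phase $j$ and $b:Z\to Z$. The pair $(m,a)$ has reward 1 if $m=Q(i)$ and $\psi_{j,m}(a)=b(i)$ for some $i$. Otherwise its reward is 0.

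Nature draws independent uniform functions $b_1,\dots,b_n$. Phase $j$ has one block of $R$ rounds with state $(j,Q,b_j)$ for each team $Q$, so $T=nRM/k$. Apply (3) with $y_j(i)=b_j(i)-i$. In each team, the member $i=z$ is rewarded. Hence $\mathrm{OPT}=T$.

**One action per phase.** Fix both agents' random seeds. The play is then a function of $b_1,\dots,b_n$, and the messages through phase $j$ depend only on $b_{\le j}$.

In phase $j$, message $m$ can be rewarded only in its team's block. Let $f_{j,m}$ be the fraction of that block in which $m$ is sent. Let $c_{j,m}=b_j(i)$ be its target, where $m=Q(i)$. Choose a maximizing sequence for $m$ in $U_p$, and let $A_{j,m}$ be its action at the start of the block. The sequence changes inside at most $p$ blocks, so
$$U_p\le MpR+R\sum_{j,m}f_{j,m}\,\mathbf 1[\psi_{j,m}(A_{j,m})=c_{j,m}]. \tag{5}$$

**Beliefs change slowly.** The vector $A_m=(A_{1,m},\dots,A_{n,m})$ has at most $p$ segments, so its entropy is at most $p\ln(nK)$. Let $\mu_{j,m}$ and $\mu^-_{j,m}$ be the conditional laws of $\psi_{j,m}(A_{j,m})$ given $b_{\le j}$ and given $b_{<j}$. Let $d_{j,m}$ be their total variation distance.

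Pinsker's inequality and data processing give $\mathbb E\,d_{j,m}\le\sqrt{I(A_m;b_j\mid b_{<j})/2}$. By the chain rule and Cauchy–Schwarz,
$$\sum_j\mathbb E\,d_{j,m}\le\sqrt{np\ln(nK)/2}.$$

**The reward of a team.** Fix $j$ and $Q$. Given $b_{\le j}$, their terms in the sum in (5) have conditional expectation $\sum_{m\in Q}f_{j,m}\,\mu_{j,m}(c_{j,m})$. Since $\sum_{m\in Q}f_{j,m}\le1$, this is at most
$$\max_{m\in Q}\mu^-_{j,m}(c_{j,m})+\sum_{m\in Q}d_{j,m}\ \le\ 1-\prod_{m\in Q}\big(1-\mu^-_{j,m}(c_{j,m})\big)+\sum_{m\in Q}d_{j,m}.$$
Given $b_{<j}$, the laws $\mu^-_{j,m}$ are fixed, while the team's $k$ targets are independent and uniform. The product therefore has expectation $(1-1/k)^k$. Summing over all blocks,
$$\mathbb E\,U_p\le MpR+\alpha_kT+MR\sqrt{np\ln(nK)/2}.$$
Substituting $MR=kT/n$ completes the proof. ∎

### A.5 Proof of Lemma 6.3

**(a)** Take $Z=\mathbb Z_k$, with message set $Z^n$, action set $Z$, and identity readouts. The teams of phase $j$ are the lines in coordinate direction $j$, indexed by that coordinate. The policy $\pi(m)=\sum_ly_l(m_l)$ satisfies (3).

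**(b)** Let $Z=\mathbb F_3^d$, where $k=3^d$. Take the vectors $u_l,v_l\in\mathbb Z_6^h$ of Theorem B.1. The $u_l$ are distinct, so $n\le6^h$. Elements of $\mathbb Z_6$ act on $Z$ by reduction modulo 3.

We first derive the form of the Dvir–Gopi scheme that we need. For $q\in\mathbb Z_2^h$, put $\chi_l(q)=(-1)^{\langle u_l,q\rangle}$. For $y\in Z^n$, define $F_y(q)=(f_0,\dots,f_h)\in Z^{h+1}$ by
$$f_0=\sum_l\chi_l(q)\,y_l,\qquad f_s=\sum_l\chi_l(q)\,u_{l,s}\,y_l\quad(1\le s\le h).$$
For any $f\in Z^{h+1}$, define $\delta_{j,q}(f)=\chi_j(q)\big(f_0-\sum_sv_{j,s}f_s\big)$.

Let $q'=q+v_j$ modulo 2. Since $\chi_j(q')=\chi_j(q)$,
$$\begin{aligned}\delta_{j,q}(F_y(q))+\delta_{j,q'}(F_y(q'))&=\sum_l\chi_j(q)\chi_l(q)\big(1+(-1)^{\langle u_l,v_j\rangle}\big)\big(1-\langle u_l,v_j\rangle\big)y_l\\&=-y_j.\end{aligned} \tag{6}$$
Indeed, terms with inner product 1 or 4 vanish modulo 3. Terms with inner product 3 vanish by parity. The term $l=j$ equals $2y_j=-y_j$.

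Now combine $k$ copies. A message is a pair $(i,\mathbf q)$ with $i\in Z$ and $\mathbf q=(q_c)_{c\in Z}\in(\mathbb Z_2^h)^Z$. An action is $\mathbf f=(f^c)_{c\in Z}\in(Z^{h+1})^Z$. The readout is
$$\psi_{j,(i,\mathbf q)}(\mathbf f)=\sum_{c\ne i}\delta_{j,q_c}(f^c)-\delta_{j,q_i}(f^i).$$
Phase $j$ has one team for each $\mathbf q$. Its member $i$ is $(i,\mathbf q)$ with $q_i$ replaced by $q_i+v_j$. These teams partition the messages.

Given $y_1,\dots,y_n$, write $y(c)=(y_1(c),\dots,y_n(c))$ and set $\pi(i,\mathbf q)=(F_{y(c)}(q_c))_{c\in Z}$. By (6), member $i$ of the team indexed by $\mathbf q$ has readout
$$\sum_{c\in Z}\delta_{j,q_c}\big(F_{y(c)}(q_c)\big)+y_j(i).$$
The sum does not depend on $i$, which proves (3). ∎

### A.6 Proof of Proposition 6.4

Let $\phi(y)=1-(1-1/K)^{Ky}$. This function is increasing and concave, with $\phi(0)=0$. It satisfies $\alpha_Ky\le\phi(y)\le2y$ on $[0,1]$. For every distribution $q$ on the actions, concavity gives $\sum_a\phi(q(a))\le K\phi(1/K)=1$.

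**Weights and prices.** Put $\ell=\lceil\varepsilon^{-1}\ln K\rceil\ge7$ and $B=\ell/\varepsilon$. The hypothesis on $p$ implies $p\ge7\ell\ln(1/\varepsilon)$. Define
$$G_t=B+\sum_{u\le t}g_u,\qquad W_t(m)=\sum_aG_t(m,a)^\ell,\qquad q_t(m,a)=\frac{G_{t-1}(m,a)^\ell}{W_{t-1}(m)}.$$
In round $t$, compute $\lambda_t$ and $s_t$ for masses $q_t$ and capacity 1. Set $g_t=(r_t-(1-\varepsilon)\lambda_t)s_t$. The total mass is $M\ge1$, so (1) gives
$$\sum_{m,a}q_ts_t=1,\qquad \varepsilon r_ts_t\le g_t\le1,\qquad r_t\le\lambda_t+g_t. \tag{7}$$
These quantities are all determined by the states.

**Sampling.** Independently of the others, each message holds either one action or nothing. We maintain the invariant that $m$ holds $a$ in round $t$ with probability $\phi(q_t(m,a))$. Initially it holds a uniform action.

Suppress $m$ and let $\beta_t=W_{t-1}/W_t$. Since $q_{t+1}\ge\beta_tq_t$, concavity gives $\phi(q_{t+1})\ge\beta_t\phi(q_t)$. After round $t$, draw an independent indicator $C_t$ with mean $1-\beta_t$. If the message holds an action and $C_t=0$, it keeps that action. Otherwise it takes action $a$ with probability
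$$\frac{\phi(q_{t+1}(a))-\beta_t\phi(q_t(a))}{1-\beta_t\sum_{a'}\phi(q_t(a'))},$$
and nothing with the remaining probability. The numerators are nonnegative and sum to at most the denominator. The denominator is the probability of making this draw, so the invariant is preserved.

In round $t$, a message $m$ holding $a$ bids the amount $r_t(m,a)$ with probability $\phi(q_ts_t)/\phi(q_t)$, evaluated at $(m,a)$. The human sends the highest bidder, breaking ties in a fixed order. If nobody bids, the human sends a fixed message and the winning bid is 0.

**A potential.** Let $\Psi_t(m)=\|G_t(m,\cdot)\|_{\ell+1}$ and $\Gamma_t(m)=\sum_aq_t(m,a)g_t(m,a)$. Comparing norms gives
$$\Psi_t^\ell\le W_t\le K^{1/(\ell+1)}\Psi_t^\ell\le e^\varepsilon\Psi_t^\ell. \tag{8}$$
The norm is convex, with gradient $G^\ell/\Psi^\ell$. Thus
$$\frac{\langle G_{t-1}^\ell,g_t\rangle}{\Psi_{t-1}^\ell}\le\Psi_t-\Psi_{t-1}\le\frac{\langle G_t^\ell,g_t\rangle}{\Psi_t^\ell}.$$
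Also $G_t^\ell\le(1+1/B)^\ell G_{t-1}^\ell\le e^\varepsilon G_{t-1}^\ell$. Together with (8), this yields
$$\Gamma_t\le\Psi_t-\Psi_{t-1}\le e^{2\varepsilon}\Gamma_t. \tag{9}$$
We have $\Psi_0\le2B$. By (2) and (7), the quantity $D=\sum_t\lambda_t+\sum_m\Psi_T(m)$ is at least OPT.

**Winning bids.** Message $m$ bids with action $a$ with probability $\phi(q_ts_t)$. For $v\in[0,1]$, let $y_v=\sum_{(m,a):\,r_t>v}q_ts_t\le1$. The probability that no bid exceeds $v$ is
$$\prod_m\Big(1-\sum_{a:\,r_t>v}\phi(q_ts_t)\Big)\le\prod_{(m,a):\,r_t>v}\big(1-\phi(q_ts_t)\big)=1-\phi(y_v)\le1-\alpha_Ky_v.$$
Integrating over $v$, the expected winning bid is at least
$$\alpha_K\sum_{m,a}q_ts_tr_t=\alpha_K\Big((1-\varepsilon)\lambda_t+\sum_m\Gamma_t(m)\Big).$$
By (9), the winning bids total at least $(\alpha_K-2\varepsilon)D-2BM$ in expectation.

Call round $t$ *early for $m$* if $\Psi_t(m)<\varepsilon^2\Psi_T(m)$. By (7) and $\phi(y)\le2y$, the expected bid of $m$ is at most $2\Gamma_t(m)/\varepsilon$. By (9), its early bids total at most $2\varepsilon\Psi_T(m)$ in expectation. The winning bids that are not early therefore have expected total at least
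$$(\alpha_K-4\varepsilon)D-2BM. \tag{10}$$

**Counting segments.** Let $J_t(m)=\sum_{u=t}^TC_u(m)$. The rounds with a given value of $J_t(m)$ form an interval, and all bids of $m$ in that interval use the same action. Hence $U_p$ is at least the sum of the winning bids whose bidder $m$ has $J_t(m)<p$.

If $t$ is not early for $m$, then (8) gives
$$\mathbb EJ_t(m)\le1+\ln\frac{W_T(m)}{W_t(m)}\le1+\varepsilon+2\ell\ln\frac1\varepsilon\le3\ell\ln\frac1\varepsilon.$$
Since $J_t(m)$ is a sum of independent indicators,
$$\Pr[J_t(m)\ge p]\le\exp\big((e-1)\,\mathbb EJ_t(m)-p\big)\le\varepsilon.$$
Moreover, $J_t(m)$ is independent of all bids in round $t$. So $\mathbb E\,U_p$ is at least $1-\varepsilon$ times (10), and hence at least $(\alpha_K-5\varepsilon)\mathrm{OPT}-2BM$. Finally, $2B\le3\varepsilon^{-2}\ln K$. ∎

## Appendix B: Results from Previous Work

Apart from standard inequalities, our proofs use one external result. It is needed only for Lemma 6.3(b), and hence for Theorem 4.3.

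**Theorem B.1** (Grolmusz, 2000; see Dvir and Gopi, 2016, for this formulation). There is a constant $c_0>0$ such that, for all sufficiently large $h$, there are vectors $u_1,\dots,u_n,v_1,\dots,v_n\in\mathbb Z_6^h$ with $n\ge\exp(c_0\ln^2h/\ln\ln h)$ satisfying, modulo 6,
$$\langle u_j,v_j\rangle=0\ \text{ for all }j,\qquad\langle u_l,v_j\rangle\in\{1,3,4\}\ \text{ for all }l\ne j.$$
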